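# The Limits of Lossless Anti-Distillation under Prefix Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossless anti-distillation defense gives each account exact, independent samples from the teacher, but correlates the samples of different accounts. We ask how much any such defense can achieve when the interface continues any partial response supplied by the user and budgets count output tokens.

Suppose responses have length $L$ and the teacher has at most $r$ possible next tokens in each context. We construct a single distiller that uses $K$ accounts of $T$ tokens each. Against every lossless defense, its expected squared Hellinger error is
$$O(\mathrm{OPT})+\widetilde O\Big(\frac{rL}{T}\Big(1+\frac{\ln|\mathcal G|}{K}\Big)\Big),$$
where OPT is the error of the best model in a finite student class $\mathcal G$. This distiller is not computationally efficient. A worst-case lower bound matches the second term up to logarithms when $r$ is bounded or $K\ge\ln|\mathcal G|$. It also shows that the conclusion fails without prefix access. For smooth students trained on contexts from a fixed corpus, we give an efficient distiller that recovers the standard stationarity guarantee of stochastic gradient descent, up to logarithms and an additive $O(1/T)$.

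## 1 Introduction

A provider can limit the number of requests from one account, but a distiller can open many accounts. Diao et al. (2026) proposed a response that costs ordinary users nothing. Their Lossless Anti-Distillation Sampling (LADS) reuses sampling seeds across accounts, while each account sees exactly what it would see without a defense. In unconditional generation, $K$ accounts are then worth one.

For conditional generation, they give an upper bound on the generalization gap of a distiller whose queries are sampled from the task distribution. They leave open what an adaptive distiller can do, and how much a better coupling could gain. These are two sides of one question: **what is the error of the best distiller against the best lossless defense?**

We study this question for autoregressive teachers with *prefix access*: a user may supply a partial response and request the next token. Budgets count output tokens.

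The distiller faces two obstacles. First, nothing can be assumed about the dependence between accounts, and one account is far too small to identify a large model. Second, the teacher's own responses may be identical in every account, so the distiller needs another source of prefixes. The student is a natural source, but it depends on earlier answers. An account that submits the student's prefixes is no longer an independent user. The provider may recognize it and bias its answers without violating losslessness.

**A Universal Distiller.** Let the teacher have at most $r$ possible next tokens per context, and let $\mathcal G$ be a finite student class. Without a defense, the standard squared Hellinger rate is $O(\mathrm{OPT}+L\ln|\mathcal G|/(KT))$. Theorem 3 shows that a computationally unbounded distiller attains this rate against every lossless defense, up to a factor $\widetilde O(r)$ in the second term and an additive floor $\widetilde O(rL/T)$. The floor does not depend on the size of either model or on the number of prompts. Corollary 4 transfers undefended learning curves to the defended setting. When $K\ge100\ln|\mathcal G|$, Theorem 5 extends the conclusion to defenses that are only within total variation $0.01$ of lossless.

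**A Lower Bound against Adaptive Distillers.** Theorem 6 gives classes on which LADS forces every distiller to have error $\Omega(\min\{1,\frac LT(r+\frac{\ln|\mathcal G|}K)\})$. For bounded $r$ and teachers in $\mathcal G$, the worst-case value of the game is therefore
$$\widetilde\Theta\Big(\min\Big\{1,\ \frac{L\ln|\mathcal G|}{T\,\min\{K,\ln|\mathcal G|\}}\Big\}\Big).$$
In this sense, additional accounts keep their full value until their number reaches the description length of the student.

## 2 Related Work

**Limits of anti-distillation.** The closest general result is due to Ghazi, Manurangsi and Steinke (2026, Theorem 4.1), who show that an unbounded distiller can learn from any accurate stateful server. Their accuracy condition concerns the law of each answer *given all earlier answers*. The pooled answers of coupled accounts violate this condition, so in our setting their theorem applies to one account and gives no gain from $K$. Karchmer (2023) and Khilar (2026) study the limits of query monitoring. Allouah et al. (2026) and Libon et al. (2026) study adaptive attacks on defenses that change the output distribution.

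**Learning under unknown correlation.** De Oliveira, Ishii and Lin (2021) characterize optimal decisions from fixed information sources with known marginals and worst-case correlation. They show that it pays to assign different parts of a problem to different sources. Here the learner designs the sources, and its later designs depend on noise that the adversary controls.

**Techniques.** Our distillers combine several known tools:

- randomized multilevel estimation (Rhee and Glynn, 2015), used for gradients by Asi et al. (2021) and, with dependent data, by Dorfman and Levy (2022);
- weighted majority (Littlestone and Warmuth, 1994), metric medians (Hsu and Sabato, 2016), and Levin's (1987) idea of spreading effort over all precision scales;
- querying along the student's own trajectories (Ross et al., 2011; Agarwal et al., 2024), analyzed for a fixed noisy expert by Sriraman et al. (2026);
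- bounding adaptive bias by an information quantity (Russo and Zou, 2016).

The main new step is Lemma 11. It shows that a lossless provider can corrupt only a small fraction of a measurement, in expectation, for each correction that the student makes.

## 3 Method

We define the game, treat a fixed corpus as a warm-up, and then present the general distiller and the lower bound. All proofs are in the appendices.

### 3.1 Problem Definition, Notations and Motivation

Prompts come from a distribution $\nu$ on a countable set, which the distiller can sample. Responses consist of $L$ tokens from a vocabulary of size $V\ge2$. A *context* is $s=(q,x_{<t})$ with $1\le t\le L$. A *model* $p$ assigns a next-token distribution $p_s$ to every context, and $P^p$ is the resulting law of $(q,x_{1:L})$. Write
$$h^2(v,v')=\sum_x\big(\sqrt{v(x)}-\sqrt{v'(x)}\big)^2\in[0,2],\qquad H(p,p')=h(P^p,P^{p'}).$$
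The distance $H$ bounds total variation, so it controls every bounded evaluation of complete responses.

The teacher $f$ is *$r$-sparse* if each $f_s$ has at most $r$ atoms. This always holds with $r=V$. It holds with $r=k$ under top-$k$ decoding, and the language experiments of Diao et al. use $k=20$.

**Definition of the game.** The distiller controls $K$ accounts, each allowed $T\ge2$ requests. A request submits any context and returns one token. A *defense* is any randomized, stateful rule for answering. It knows $f$, the distiller's algorithm, the account identities, and all past requests and answers. It does not see the distiller's private coins or future requests.

**Definition 1 (Losslessness).** Let one account submit a sequence $s_1,\dots,s_m$ fixed in advance, with $m\le T$. Let $D$ be the law of its answers, and let $D_0=f_{s_1}\otimes\dots\otimes f_{s_m}$. The defense is

- *lossless* if $D=D_0$;
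- *$\beta$-lossless* if $\sum_x D(x)^2/D_0(x)\le e^\beta$;
- *$\delta$-close* if $\mathrm{TV}(D,D_0)\le\delta$.

Each condition must hold for every account, every such sequence, and all strategies of the other accounts.

Lossless is the same as $0$-lossless, and it follows from the two properties required by Diao et al. As they do, we treat pseudorandom generators as ideal. The law $D$ is not conditioned on what other accounts have seen. The definition therefore allows every bucketing and seed-sharing scheme. It also allows defenses that react to a watermark inherited by the student (Sander et al., 2024), provided they preserve $D$.

Throughout, $C$ denotes an absolute constant and $\Lambda=2+\ln(VT)$.

### 3.2 A Warm-up Case: Contexts from a Fixed Corpus

Suppose first that contexts come from a fixed distribution $\mu$ that the distiller can sample. Spending a whole account on one context estimates $f_s$ to mean squared error $1/T$ under any lossless defense. A random number of repetitions has the same effect on average, at much lower cost.

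Let the student have logits $z_\theta(s)$, probabilities $\pi_\theta(s)=\mathrm{softmax}(z_\theta(s))$, and risk
$$\mathcal E(\theta)=\mathbb E_{s\sim\mu}\mathbb E_{x\sim f_s}[-\ln\pi_\theta(s)_x].$$
Put $\ell=\lfloor\log_2T\rfloor-1$.

> **Algorithm 1 (Multilevel distillation).** For $i=1,\dots,I$:
> 1. Open a new account if fewer than $2^\ell$ requests remain in the current one.
> 2. Draw $s\sim\mu$ and $J\in\{0,\dots,\ell\}$ with $\Pr(J\ge j)=2^{-j}$.
> 3. Submit $s$ a total of $2^J$ times. Let $\hat p_j$ be the empirical law of the first $2^j$ answers.
> 4. Form the signed label $y=\hat p_0+\sum_{j=1}^J2^j(\hat p_j-\hat p_{j-1})$.
> 5. Set $\theta_{i+1}=\theta_i-\eta\,(\partial_\theta z_{\theta_i}(s))^\top(\pi_{\theta_i}(s)-y)$.

**Proposition 2 (Gradient Distillation).** Suppose that $\|\partial_\theta z_\theta(s)\|_{\rm op}\le\Gamma$ everywhere, $\nabla\mathcal E$ is $L_{\mathcal E}$-Lipschitz, and $\mathcal E(\theta_1)-\inf\mathcal E\le\Delta$. For a suitable $\eta$, every teacher and every lossless defense,
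$$\frac1I\sum_{i=1}^I\mathbb E\|\nabla\mathcal E(\theta_i)\|^2\le6\Gamma\sqrt{\frac{L_{\mathcal E}\Delta(\ell+2)}{I}}+\frac{4\Gamma^2}{T}.$$
The expected number of accounts is at most $1+I(\ell+2)/T$.

The first term is the usual guarantee for undefended stochastic gradient descent, up to a logarithm. The provider must give its early answers before it learns $J$, so the coupling cannot bias the labels by much. However, accuracy on a fixed corpus does not imply accuracy on the teacher's own responses. We turn to that problem next.

### 3.3 Distillation of Complete Responses

Let $\mathcal G$ be any finite class of models, and put $\mathrm{OPT}=\min_{g\in\mathcal G}H^2(g,f)$. The teacher need not belong to $\mathcal G$.

Given positive weights on $\mathcal G$, define the *median student* $c$ separately at each context $s$. Let $\rho_s(g)$ be the least $\rho$ for which $\{g':h(g'_s,g_s)\le\rho\}$ carries at least half of the weight. Set $c_s=g_s$ for a minimizer $g$ of $\rho_s$.

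We use the following parameters, with no attempt to optimize constants:
$$\kappa=10^6,\qquad b=102\,r\Lambda,\qquad n=\Big\lfloor\frac{T}{10^3\kappa bL\Lambda}\Big\rfloor.$$

> **Algorithm 2 (On-policy probing).** Start with all weights equal to 1. Use the accounts one after another, running $n$ episodes in each. To begin an episode, let $c$ be the current median student and let $s$ be a prompt drawn from $\nu$. Repeat up to $L$ times:
> 1. Draw $u$ uniformly from $(0,1]$. Set the radius $a=\sqrt{u/\kappa}$ and the size $m=\lceil b/a^2\rceil$.
> 2. **Abort** the episode if $m$ exceeds $T/(2\Lambda)$ or the account's remaining budget.
> 3. **Probe:** submit $s$ a total of $m$ times, and let $\hat p$ be the empirical law of the answers.
> 4. If $h(c_s,\hat p)>6a$, **update:** halve the weight of every $g$ with $h(g_s,\hat p)>2a$, and end the episode.
> 5. Otherwise, append to $s$ a token drawn from $c_s$.
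>
> Output the student $\hat c$ used in a uniformly random one of the $Kn$ episodes. If $n=0$, output any model.

**Theorem 3 (Distillation against Every Lossless Defense).** For every finite $\mathcal G$, every $r$-sparse teacher and every $\beta$-lossless defense, Algorithm 2 satisfies
$$\mathbb E\,H^2(\hat c,f)\le\underbrace{C\,\mathrm{OPT}}_{\text{approximation}}+\underbrace{C\Lambda^2\,\frac{rL\ln|\mathcal G|}{KT}}_{\text{estimation}}+\underbrace{C\Lambda^2\,\frac{rL(1+\beta)}{T}}_{\text{per-account floor}}.$$

The algorithm does not need to know the defense, $\beta$ or OPT. For comparison, $KT/L$ independent complete responses give error $O(\mathrm{OPT}+L\ln|\mathcal G|/(KT))$ by robust testing (Birgé, 2006).

The proof compares each account with an honest user who samples prefixes from a smoothed copy of the teacher. The two differ in relative entropy by about $\Lambda$ per update, because the student's prefixes look unusual only where the student is wrong. For the honest user, an inaccurate probe has probability at most $e^{-101\Lambda}$. The provider therefore needs much more evidence to corrupt one probe than one update gives it. Weighted majority tolerates the few corruptions that remain.

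The theorem also yields a comparison for each individual class.

**Corollary 4 (Transfer of Learning Curves).** Let $\mathcal F$ be any class of $r$-sparse teachers, and assume $n\ge1$. Suppose that for each $i\ge0$, some estimator given $i$ independent samples from $P^f$ returns $\hat P$ with $\mathbb E\,\mathrm{KL}(P^f\|\hat P)\le\varepsilon_i$ for all $f\in\mathcal F$. Then there is a distiller such that, for every $f\in\mathcal F$ and every lossless defense,
$$\mathbb E\,H^2(\hat c,f)\le C\Big(\frac1{Kn}\sum_{i<Kn}\varepsilon_i+\frac1n\Big).$$

For example, a power law $\varepsilon_i=A(i+1)^{-\alpha}$ with $0<\alpha<1$ gives error $O_\alpha(A(Kn)^{-\alpha}+1/n)$. The exponent is unchanged until the floor is reached.

Finally, exact losslessness is unnecessary when accounts are plentiful.

**Theorem 5 (Nearly Lossless Defenses).** Suppose that $K\ge100\ln|\mathcal G|$ and that the distiller is given $\epsilon>0$ with $\mathrm{OPT}\le\epsilon$. For every $r$-sparse teacher and every $0.01$-close defense, a variant of Algorithm 2 satisfies
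$$H^2(\hat c,f)\le C\big(\epsilon+\Lambda^2rL/T\big)$$
with probability at least $2/3$.

### 3.4 What a Lossless Defense Can Guarantee

The floor in Theorem 3 is unavoidable, and LADS itself enforces it on suitable classes.

**Theorem 6 (Lower Bound).** Let $r\le V$ be even and let $N\ge1$. For all $K,T,L$, there is a class $\mathcal G$ of $2^{Nr/2}$ $r$-sparse teachers, on $N$ equally likely prompts, with the following property. Under LADS with one bucket per prompt, every adaptive distiller has
$$\max_{f\in\mathcal G}\mathbb E\,H^2(\hat c,f)\ge2^{-10}\min\Big\{1,\ \frac LT\Big(r+\frac{\ln|\mathcal G|}{K}\Big)\Big\}.$$
With no defense, there is a class of the same size for which this bound holds with the summand $r$ removed.

For $\beta=\mathrm{OPT}=0$, the upper and lower bounds differ by a factor $O(\Lambda^2\min\{r,\,1+\ln|\mathcal G|/K\})$. They match up to logarithms when $r$ is bounded, and for every $r$ when $K\ge\ln|\mathcal G|$.

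**The role of prefix access.** An interface that returns only complete responses is the case $L=1$, with each response regarded as one token. Apply Theorem 6 with $N=1$ to responses of $B$ bits, so that $r=2^B$. Reaching error below $2^{-10}$ then requires $T>2^B$, however many accounts are used. With prefix access to the individual bits, Theorem 3 reaches that error on the same class with $T=\widetilde O(B)$, given enough accounts. Prefix access thus changes the necessary per-account budget exponentially.

**Scope.** Algorithm 2 maintains a weight for every model in $\mathcal G$, so Theorems 3 and 5 and Corollary 4 are statistical statements. Input tokens are not charged. A provider that throttles repeated requests is not lossless and is not covered.

## 4 Conclusion and Future Work

Under prefix access, a lossless defense can impose an error floor of order $rL/T$. Above that floor, it can increase the standard token cost of computationally unbounded distillation by at most $\widetilde O(r)$. Better semantic buckets or more elaborate couplings cannot change this. A stronger guarantee must restrict the interface, give up losslessness, or rely on computational hardness.

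Three questions remain open. Is the factor $r$ necessary in the estimation term? Is there an efficient distiller for complete responses? What is the optimal rate against $\delta$-close defenses when $K\ll\ln|\mathcal G|$?

## Appendix A: Proof of Proposition 2

The requests of Algorithm 1 do not depend on any answers. By losslessness, conditional on all contexts and all values of $J$, the answers within one step are i.i.d. from $f_s$.

**Step 1: Bias.** Let $\mathcal H$ be the history before a step. Given $(\mathcal H,s)$, the first $2^j$ answers have the same law for every value $J\ge j$, because the provider has seen the same requests. The expectation of $y$ therefore telescopes:
$$\mathbb E[y\mid\mathcal H,s]=\mathbb E[\hat p_\ell\mid\mathcal H,s,J=\ell].$$
Since $J$ is independent of $(\mathcal H,s)$, Jensen's inequality gives
$$\mathbb E\big\|\mathbb E[y\mid\mathcal H,s]-f_s\big\|^2\le\mathbb E\big[\|\hat p_\ell-f_s\|^2\mid J=\ell\big]\le2^{-\ell}\le4/T.$$

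**Step 2: Second moment.** For i.i.d. answers, the differences $\hat p_j-\hat p_{j-1}$ are orthogonal, being reverse-martingale increments. Their second moments are at most $2^{-j}$. Hence
$$\mathbb E\|y-f_s\|^2\le2+2\sum_{j=1}^\ell\Pr(J\ge j)\,4^j2^{-j}=2(\ell+1).$$

**Step 3: Descent.** Write $\theta_{i+1}=\theta_i-\eta v_i$ and $\mathbb E[v_i\mid\mathcal H]=\nabla\mathcal E(\theta_i)+\xi_i$. Steps 1 and 2, with $\|\pi_\theta(s)-f_s\|^2\le2$, give $\mathbb E\|\xi_i\|^2\le4\Gamma^2/T$ and $\mathbb E\|v_i\|^2\le4\Gamma^2(\ell+2)$. Smoothness implies
$$\mathbb E\,\mathcal E(\theta_{i+1})\le\mathbb E\,\mathcal E(\theta_i)-\tfrac\eta2\mathbb E\|\nabla\mathcal E(\theta_i)\|^2+\tfrac\eta2\mathbb E\|\xi_i\|^2+\tfrac{L_{\mathcal E}\eta^2}2\mathbb E\|v_i\|^2.$$
Summing over $i$ and taking $\eta^2=\Delta/(2IL_{\mathcal E}\Gamma^2(\ell+2))$ proves the bound.

Finally, $\mathbb E\,2^J=1+\ell/2$, and every closed account has made more than $T/2$ requests. This gives the bound on the number of accounts. ∎

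## Appendix B: Proof of Theorem 3

The claim is trivial if $n=0$, so assume $n\ge1$. We use four standard facts.

- **(F1)** We have $h^2(v,v')\le\min\{\mathrm{KL}(v\|v'),\|v-v'\|_1\}$. For every event $E$, $v(E)\le2v'(E)+2h^2(v,v')$.
- **(F2)** We have $\mathrm{KL}(v\|v')\le(2+\ln\max_x\frac{v(x)}{v'(x)})\,h^2(v,v')$ (Birgé and Massart, 1998).
- **(F3)** If $\hat p$ is the empirical law of $m$ i.i.d. samples from a law $v$ with at most $r$ atoms, then $\Pr(\mathrm{KL}(\hat p\|v)>x)\le(m+1)^re^{-mx}$ (Cover and Thomas, 2006, Theorem 11.2.1).
- **(F4)** For bounded $Z$, $\mathbb E_PZ\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^Z$ (the Donsker–Varadhan inequality).

### B.1 Hellinger Distance along a Path

Inequalities of the following kind are known (Jacod and Shiryaev, 2003; Jayram, 2009; Foster et al., 2024). We include a proof of the form we need.

**Lemma 7.** Let $P,P'$ be laws of a finite sequence of discrete variables, generated by kernels $p(\cdot\mid y_{<t})$ and $p'(\cdot\mid y_{<t})$. Put $e_t=h^2(p(\cdot\mid y_{<t}),p'(\cdot\mid y_{<t}))$ and $\psi=\min\{1,\sum_te_t\}$. Then
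$$\tfrac16\,\mathbb E_P\psi\le h^2(P,P')\le96\,\mathbb E_P\psi.$$

*Proof.* Let $R$ be generated by the kernels $\sqrt{pp'}/(1-e_t/2)$, chosen arbitrarily where $e_t=2$. For every prefix,
$$\sqrt{P(y_{<t})P'(y_{<t})}=R(y_{<t})\prod_{j<t}(1-e_j/2).\tag{1}$$
Put $\phi=1-\prod_t(1-e_t/2)$ and $d=h^2(P,P')$. Then $d=2\mathbb E_R\phi$ and $\psi/3\le\phi\le\psi$.

Pointwise,
$$P\le P+P'=2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2\le2R+(\sqrt P-\sqrt{P'})^2.$$
Multiplying by $\phi\le1$ and summing gives $\mathbb E_P\phi\le2d$. Thus $\mathbb E_P\psi\le6d$, and likewise $\mathbb E_{P'}\psi\le6d$.

For the other direction, cut a sequence at $\sigma=y_{<t}$, where $t$ is the first index with $e_1+\dots+e_t\ge1$. If there is no such index, let $\sigma$ be the whole sequence. Since $e_t$ depends only on $y_{<t}$, these prefixes partition the sequences, and $\psi$ is a function of $\sigma$. By (1), $R(\sigma)\le2\sqrt{P(\sigma)P'(\sigma)}$. Cauchy–Schwarz now gives
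$$d/2\le\mathbb E_R\psi\le2\sqrt{\mathbb E_P\psi\;\mathbb E_{P'}\psi}\le2\sqrt{6d\;\mathbb E_P\psi},$$
so $d\le96\,\mathbb E_P\psi$. ∎

### B.2 Setup

Fix $g^*\in\mathcal G$ attaining OPT. The student is constant during an episode. We may therefore draw its whole path $s_1,\dots,s_L$ and all radii $a_1,\dots,a_L$ when the episode begins, even if some go unused. This does not change the law of the run.

Put $e_t=h^2(c_{s_t},f_{s_t})$ and $\zeta=49/\kappa$. We use the following terms.

- Position $t$ is *flagged* if $e_t>49a_t^2$. Let $\tau$ be the first flagged position, or $\infty$ if there is none. The episode is flagged if $\tau\le L$.
- The episode is a *misfit* if $h(g^*_{s_t},f_{s_t})>a_t$ for some $t\le\min\{\tau,L\}$.
- A probe is *bad* if $h(\hat p,f_s)>a$.

Let $\mathsf U,\mathsf A,\mathsf B,\mathsf F,\mathsf M$ count the updates, aborts, bad probes, flagged episodes and misfit episodes. A subscript $k$ restricts a count to account $k$.

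At a flagged position, a probe that is not bad has $h(c_s,\hat p)>7a-a$ and causes an update. So every flagged position that the algorithm visits produces an abort, a bad probe or an update. An episode that stops before $\tau$ also contains an abort or an update. Therefore
$$\mathsf F\le\mathsf U+\mathsf B+\mathsf A.\tag{2}$$

Given $s_t$ and everything that precedes the use of $a_t$, position $t$ is flagged with probability $\min\{1,e_t/\zeta\}$. It can be unflagged only if $e_t\le\zeta$. Under this conditioning,
$$\mathbb E\big[e_t\mathbf 1\{t\text{ is unflagged}\}\big]\le\zeta\Pr(t\text{ is flagged}).\tag{3}$$

### B.3 Budget and Weights

**Lemma 8.** For every account, $\mathbb E\,\mathsf A_k\le0.01$.

*Proof.* Draw the account's $nL$ uniform variables $u_j$ in advance. The corresponding sizes satisfy $m_j\le2b\kappa/u_j$. Put $\bar m=T/(2\Lambda)$. The expected number of sizes above $\bar m$ is at most $2nLb\kappa/\bar m\le0.004$.

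Let $X_j=m_j\mathbf 1\{m_j\le\bar m\}/\bar m\in[0,1]$. Since $m_j\le T$ forces $u_j\ge1/T$,
$$\sum_j\mathbb EX_j\le2nLb\kappa(\ln T)/\bar m\le0.004\Lambda.$$
Any other abort requires $\sum_jX_j>2\Lambda$. By the exponential Markov inequality, this has probability at most $\exp(0.004(e-1)\Lambda-2\Lambda)\le1/T$. Hence $\mathbb E\,\mathsf A_k\le0.004+n/T\le0.01$. ∎

**Lemma 9.** If the weight of $g^*$ is halved $Z$ times, then $\mathsf U\le4\ln|\mathcal G|+3Z$. Moreover, $Z\le\mathsf B+\mathsf M$.

*Proof.* Suppose that $\{g:h(g_s,\hat p)\le2a\}$ carries more than half of the weight. Each of its members has $\rho_s\le4a$. The models within $4a$ of $c_s$ then carry at least half of the weight, so one of them belongs to this set. Thus $h(c_s,\hat p)\le6a$, and no update occurs.

Every update therefore multiplies the total weight by at most $3/4$. This gives $2^{-Z}\le|\mathcal G|(3/4)^{\mathsf U}$, which proves the first claim.

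Now suppose that $g^*$ is halved at position $t$ of an episode with no bad probe. Then $t\le\tau$, since otherwise the episode would have ended at $\tau$. Also $h(g^*_{s_t},f_{s_t})>2a_t-a_t$. The episode is thus a misfit. ∎

### B.4 Error of the Student and of the Comparator

**Lemma 10.** Conditional on the history before any episode,

1. $H^2(c,f)\le192\Pr(\tau\le L)$;
2. $\Pr(\text{misfit})\le12\kappa\,\mathrm{OPT}+0.01\Pr(\tau\le L)$.

*Proof.* Both events depend only on the path, which has law $P^c$, and on the independent radii. For the first claim, Lemma 7 gives
$$\Pr(\tau\le L)=\mathbb E\Big[1-\prod_t\big(1-\min\{1,e_t/\zeta\}\big)\Big]\ge\tfrac12\mathbb E\min\Big\{1,\sum_te_t\Big\}\ge\frac{H^2(c,f)}{192}.$$

For the second, fix the radii $\mathbf a$. Define a model $c^{\mathbf a}$ that agrees with $c$ at $s_t$ if none of the positions $1,\dots,t$ is flagged, and agrees with $f$ otherwise. The context $s_{\min\{\tau,L\}}$ has the same law under $c$ and $c^{\mathbf a}$, and it determines the misfit event. By Lemma 7 and (3),
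$$\mathbb E_{\mathbf a}H^2(c^{\mathbf a},f)\le96\,\mathbb E\sum_{t\le L}e_t\mathbf 1\{t<\tau\}\le96\,\zeta\Pr(\tau\le L).\tag{4}$$

If the path is instead drawn from $P^f$, a union bound over the radii and Lemma 7 bound the probability of a misfit by
$$\mathbb E_{P^f}\min\Big\{1,\ \kappa\sum_th^2(g^*_{s_t},f_{s_t})\Big\}\le6\kappa\,\mathrm{OPT}.\tag{5}$$
Apply (F1) for each $\mathbf a$ and average. Since $192\zeta<0.01$, the claim follows from (4) and (5). ∎

### B.5 How Often the Provider Can Mislead an Account

This is the only step that uses losslessness.

**Lemma 11.** Under a $\beta$-lossless defense, every account satisfies
$$\mathbb E\,\mathsf B_k\le\tfrac1{20}\,\mathbb E\,\mathsf U_k+1+\beta.$$

*Proof.* In this proof, random variables are drawn only when the algorithm uses them.

**Step 1: An honest reference user.** Let $\bar f_s=(1-1/T)f_s+(1/T)\,\mathrm{Unif}$, where Unif is uniform on the vocabulary. The reference user runs $n$ episodes with the prompts, radii, probes and abort rule of Algorithm 2. After each probe, it ends the episode with probability $1/T$, and otherwise appends a token drawn from $\bar f_s$. Its requests depend only on its own coins.

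Let $\mathbb P$ be the law of the run through the end of account $k$, recording prompts, radii, answers, decisions to end an episode, and appended tokens. Let $\mathbb P'$ be the law of the same record when account $k$ is operated by the reference user and the earlier accounts are unchanged.

**Step 2: Bad probes are rare for the reference user.** Condition on its coins, which fixes its request sequence. Under the ideal answer law $D_0$, the probes are independent. By (F1) and (F3), each is bad with probability at most $e^{r\Lambda-b}\le e^{-101\Lambda}$. There are at most $T\le e^\Lambda$ probes, so
$$\mathbb E_{D_0}e^{100\Lambda\mathsf B_k}\le(1+e^{-\Lambda})^T\le e.$$
Cauchy–Schwarz and Definition 1 then give
$$\mathbb E_{\mathbb P'}e^{50\Lambda\mathsf B_k}\le e^{(1+\beta)/2}.\tag{6}$$

**Step 3: The real account is close to the reference user.** Prompts, radii and the provider's answers have the same conditional laws under $\mathbb P$ and $\mathbb P'$. Only the decisions to end an episode and the appended tokens contribute to the chain rule for relative entropy.

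An update contributes $\ln T\le\Lambda$. A probe without an update contributes
$$-\ln(1-1/T)+\mathrm{KL}(c_s\|\bar f_s)\le2/T+\Lambda\,h^2(c_s,\bar f_s)\le2\Lambda e_t+6\Lambda/T.$$
Here we used (F2), $\bar f_s\ge1/(VT)$, and $h^2(f_s,\bar f_s)\le2/T$.

A probe without an update is either bad or at an unflagged position. The bad probes contribute at most $2\mathsf B_k$ to the sum of the $e_t$. By (3), the expected contribution of the unflagged positions is at most $\zeta$ times the expected number of visited flagged positions. That number is at most $\mathsf U_k+\mathsf B_k+\mathsf A_k$. Consequently,
$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb P')&\le\Lambda\,\mathbb E\mathsf U_k+4\Lambda\,\mathbb E\mathsf B_k+2\Lambda\zeta\,\mathbb E(\mathsf U_k+\mathsf B_k+\mathsf A_k)+6\Lambda nL/T\\&\le\Lambda\,(2\,\mathbb E\mathsf U_k+5\,\mathbb E\mathsf B_k+1).\end{aligned}\tag{7}$$

**Step 4: Combining.** By (F4), (6) and (7),
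$$50\Lambda\,\mathbb E\mathsf B_k\le\Lambda\,(2\,\mathbb E\mathsf U_k+5\,\mathbb E\mathsf B_k+1)+(1+\beta)/2.$$
Rearranging proves the lemma. ∎

### B.6 Derivation of Theorem 3

Sum Lemmas 8 and 11 over the accounts. Together with (2), they give
$$\mathbb E\mathsf B\le0.05\,\mathbb E\mathsf U+K(1+\beta),\qquad\mathbb E\mathsf F\le1.05\,\mathbb E\mathsf U+2K(1+\beta).$$
Lemma 9 and the second part of Lemma 10 give
$$\mathbb E\mathsf U\le4\ln|\mathcal G|+3\,\mathbb E\mathsf B+36\kappa Kn\,\mathrm{OPT}+0.03\,\mathbb E\mathsf F.$$
After substitution, the coefficient of $\mathbb E\mathsf U$ on the right is below $0.2$. Hence
$$\mathbb E\mathsf U\le5\ln|\mathcal G|+5K(1+\beta)+45\kappa Kn\,\mathrm{OPT}.$$
The first part of Lemma 10 now yields
$$\mathbb E\,H^2(\hat c,f)\le\frac{192\,\mathbb E\mathsf F}{Kn}\le C\Big(\mathrm{OPT}+\frac{\ln|\mathcal G|}{Kn}+\frac{1+\beta}n\Big).\tag{8}$$
Since $1/n\le C\Lambda^2rL/T$, the theorem follows. ∎

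## Appendix C: Proof of Corollary 4

Put $m=Kn$ and $R=1+\sum_{i<m}\varepsilon_i$, which we may assume finite. By convexity, we may take the estimators to be deterministic. Using them as successive conditional distributions defines a law $Q$ on $m$ samples with
$$\mathrm{KL}\big((P^f)^{\otimes m}\|Q\big)\le R-1\qquad\text{for all }f\in\mathcal F.$$

Let $f_1,\dots,f_J\in\mathcal F$ have pairwise $H^2>2R/m$, and put $P_j=(P^{f_j})^{\otimes m}$. Draw $j$ uniformly and $X\sim P_j$. The display above implies $I(j;X)\le R-1$. On the other hand, the inequality of Haussler and Opper (1997) states that
$$I(j;X)\ge-\frac1J\sum_j\ln\Big(\frac1J\sum_{j'}\sum_x\sqrt{P_j(x)P_{j'}(x)}\Big).$$
For $j\ne j'$, the innermost sum equals $(1-H^2(f_j,f_{j'})/2)^m\le e^{-R}$. Thus $1/J+e^{-R}\ge e^{1-R}$, and so $J\le e^R$.

A maximal family of this kind is therefore a finite class $\mathcal G$ with $\ln|\mathcal G|\le R$, and $\mathrm{OPT}\le2R/m$ for every $f\in\mathcal F$. Apply (8). ∎

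## Appendix D: Proof of Theorem 5

Let $n'=\min\{n,\lfloor1/(10^3\kappa\epsilon)\rfloor\}$. The claim is trivial if $n'=0$. Otherwise, run Algorithm 2 with $n'$ episodes per account, and retire each account at its first update or abort. The student is then constant within an account. Output the student of a uniformly random account.

Draw an account's paths and radii in advance, and concatenate them into one list of $n'L$ positions. Let $\tau$ now be the first flagged position in this list. Call the account *spoiled* if, at some position $t\le\tau$, it makes a bad probe or $h(g^*_{s_t},f_{s_t})>a_t$.

**Step 1: Few accounts are spoiled.** Consider a virtual run of account $k$ that ignores updates and keeps probing its list until the first abort. The real run is an initial segment of this run, so it suffices to bound the probability of spoiling in the virtual run. That probability is unchanged if tokens are drawn from $f$ from position $\tau$ onward. Call the resulting law $\mathbb P^\dagger$. Let $\mathbb P'$ be the law when all tokens of this account are drawn from $f$.

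Condition on the earlier accounts and on the radii, and apply Lemma 7 to the concatenated paths. Steps that draw prompts contribute zero. The answers are generated from the paths by the same kernel under both laws. Averaging as in (4) therefore gives $h^2(\mathbb P^\dagger,\mathbb P')\le96\zeta$.

Under $\mathbb P'$, the requests depend only on the account's own coins. Some probe is bad with probability at most $0.01+Te^{-101\Lambda}\le0.011$. By (5), some position has $h(g^*_{s_t},f_{s_t})>a_t$ with probability at most $6\kappa n'\epsilon\le0.006$. By (F1),
$$\Pr(\text{spoiled})\le2(0.017)+192\zeta\le0.05.$$

**Step 2: Most students are accurate.** As in Lemma 9, the weight of $g^*$ can be halved only in a spoiled account, and at most once there. Hence
$$\mathbb E\mathsf U\le4\ln|\mathcal G|+0.15K\le0.19K.$$
An account whose list contains a flagged position must update, abort or be spoiled. The proof of Lemma 8 bounds its abort probability by $0.01$. A uniformly random account is therefore flagged with probability at most $0.19+0.01+0.05=0.25$.

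If its student has $H^2(c,f)>10^3/n'$, the first part of Lemma 10 shows that it is flagged with conditional probability at least $1-e^{-1000/192}>0.99$. Thus
$$\Pr\big(H^2(\hat c,f)>10^3/n'\big)\le0.25/0.99<1/3.$$
Finally, $1/n'\le C(\epsilon+\Lambda^2rL/T)$. ∎

## Appendix E: Proof of Theorem 6

We use Assouad's method. Put $m=\min\{T,KT/N\}$ and $\gamma^2=\min\{r/(16m),\,1/(4L)\}$.

**Step 1: The class and the defense.** Label $r$ tokens as $(j,\pm)$, with $j\le r/2$. For $\theta\in\{\pm1\}^{N\times r/2}$, let $f^\theta$ emit $(j,\pm)$ with probability $(1\pm\gamma\theta_{qj})/r$ at every context whose prompt is $q$.

Run LADS with the prompt as the bucket and with Gumbel-max sampling. The $i$-th request of any account in bucket $q$ then returns the same token $Y_{qi}$. These tokens are independent and have the teacher's law. Each account reads each token at most once, so the defense is lossless.

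**Step 2: The signs are hard to recover.** Let $n_q$ be the number of indices $i$ for which the distiller reads $Y_{qi}$. Then $n_q\le T$ and $\sum_qn_q\le KT$, so $\frac1N\sum_qn_q\le m$.

By the chain rule, the relative entropy between the transcript laws before and after flipping $\theta_{qj}$ is
$$\mathbb E_\theta[n_q]\,\frac{2\gamma}r\ln\frac{1+\gamma}{1-\gamma}\le\frac{8\gamma^2}r\,\mathbb E_\theta[n_q].$$
Its average over uniform $\theta,q,j$ is at most $1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$. Under a uniform $\theta$, every estimator therefore gets an expected fraction of at least $1/4$ of the signs wrong.

**Step 3: From signs to Hellinger error.** Suppose that $\theta'$ differs from $\theta$ in a fraction $\phi_q$ of the signs for prompt $q$. The one-token affinity at that prompt is $1-\phi_q(1-\sqrt{1-\gamma^2})\le1-\phi_q\gamma^2/2$. Hence
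$$H^2(f^{\theta'},f^\theta)\ge\frac2N\sum_q\big(1-e^{-L\phi_q\gamma^2/2}\big)\ge\frac{L\gamma^2}{2N}\sum_q\phi_q.$$
Take $f^{\theta'}$ to be a member of the class nearest to $\hat c$. Then $H(f^{\theta'},f^\theta)\le2H(\hat c,f^\theta)$, and Step 2 gives
$$\mathbb E\,H^2(\hat c,f^\theta)\ge\frac{L\gamma^2}{32}\ge2^{-9}\min\Big\{1,\frac{rL}m\Big\}.$$
The stated bound follows from $1/m\ge(1+N/K)/(2T)$ and $rN\ge\ln|\mathcal G|$.

With no defense, let $n_q$ count all requests with prompt $q$, and repeat the argument with $m=KT/N$. ∎
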